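# Occam Algorithms for Noisy Examples Have No Universal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's distribution-independent model, all polynomially learnable classes can be learned at essentially the same rate. By a theorem of Schapire, each is learnable in polynomial time from a sample nearly linear in $1/\epsilon$, and each has an Occam algorithm whose hypothesis grows polylogarithmically with the sample size $m$. Sakakibara introduced Occam algorithms that tolerate classification noise, with hypotheses of size $p(n)m^\alpha$, and asked whether they are necessary for learning from noisy examples. We show that they are necessary with some $\alpha<1$, but that no single $\alpha$ serves all classes if indistinguishability obfuscation and one-way permutations exist. Under this assumption, for every sufficiently large rational $c$, we construct a class that is learnable in polynomial time from $\mathrm{poly}(n)\,(\epsilon(1-2\eta))^{-c}$ examples at noise rate $\eta$. No polynomial-time algorithm can lower the exponent of either $1/\epsilon$ or $1/(1-2\eta)$, whatever representation it uses for hypotheses. The least Occam exponent of the class is exactly $1-1/c$.

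## 1 Introduction

An Occam algorithm explains $m$ examples of a concept of size $n$ by a hypothesis of size $p(n)m^\alpha$, where $p$ is a polynomial and $\alpha<1$. Such an algorithm learns [BEHW87], and under a closure condition every learning algorithm yields one [BP92]. The exponent $\alpha$ appears to measure the difficulty of a class, since it controls the power of $1/\epsilon$ in the sample size. Schapire [Sch90] showed that it does not. When general hypotheses are allowed, boosting replaces $m^\alpha$ by a power of $\log m$, and it makes the sample size nearly linear in $1/\epsilon$ for every polynomially learnable class.

Sakakibara [Sak90] extended Occam algorithms to the classification noise of Angluin and Laird [AL88]. He proved that the extended algorithms learn and asked for the converse. Behind this lies a quantitative question: if a class can be learned efficiently from noisy examples at all, at what rate can it be learned?

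Write $\gamma=1-2\eta_b$, where $\eta_b$ bounds the noise rate. Earlier results are consistent with a universal answer. With unlimited computation, $O(n/(\epsilon\gamma^2))$ examples suffice [Lai88]. Most known noise-tolerant algorithms use statistical queries [Kea98], and every such algorithm can be boosted to use $\mathrm{poly}(n)(\epsilon\gamma)^{-2}$ examples, up to logarithms [AD98]. Lower bounds for restricted algorithms suggest that the exponent 2 of $1/\epsilon$ is needed for halfspaces [DDK+23a, DDK+23b].

Two other negative results are related. Kalai and Servedio [KS05] proved that black-box boosting cannot bring the error below the noise rate, but this does not bound the sample size of a class that is learnable to every accuracy. Decatur, Goldreich and Ron [DGR99] used cryptography to separate computational from information-theoretic sample size, also with noise. Their main results concern a fixed distribution, where large gaps occur even without noise. In the distribution-independent model we know of no earlier lower bound beyond exponent 2, conditional or not, for a class that is polynomially learnable with noise.

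The main result of this paper is that there is no universal rate. Assuming indistinguishability obfuscation and one-way permutations, **every sufficiently large rational $c$ is the exact exponent of some class, both in $1/\epsilon$ and in $1/\gamma$** (Theorem 3). For this class the exponent of $1/\epsilon$ is 1 without noise and $c$ at every fixed positive noise rate. We also prove the converse that Sakakibara asked for (Theorem 1), by a short adaptation of [BP92]. Together these results show that the condition $\alpha<1$ in his definition is necessary and cannot be replaced by any fixed smaller bound (Corollary 4). Some complexity assumption is unavoidable, because if P = NP then the information-theoretic sample size is achieved in polynomial time.

## 2 Polynomial Learnability with Noise

Instances are strings in $\{0,1\}^n$. A concept $C$ has a description of length at most $n$, from which $C(x)\in\{0,1\}$ is computable in polynomial time. A *noisy example* is a pair $(x,y)$, where $x$ is drawn from an unknown distribution $P$ and $y$ is $C(x)$ reversed with probability $\eta\le\eta_b<1/2$. Examples are independent. The *error* of a hypothesis $h$ is $\mathrm{err}(h)=P(h\ne C)$.

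A hypothesis is a bit string in any encoding that can be evaluated in polynomial time, and its *size* is its length. We do not require it to belong to the target class. This is the convention of [Sch90], and it makes lower bounds stronger.

> A *polynomial learner* for a class $H$ receives $n$, $\epsilon\le 1/2$, $\eta_b$ and a sample, and
>
> 1. for all $C\in H$, all $P$ and all $\eta\le\eta_b$, outputs a hypothesis of error at most $\epsilon$ with probability at least $2/3$, and
> 2. has sample size and running time polynomial in $n$, $1/\epsilon$ and $1/\gamma$.

A learner *at rate $\eta$* need only work for that one known noise rate.

A hypothesis disagrees with a noisy example with probability
$$\eta+(1-2\eta)\,\mathrm{err}(h). \tag{1}$$
Hoeffding's inequality therefore gives the following *selection rule* [AL88]. Suppose that one of $L$ hypotheses has error at most $\epsilon$. Then the one with fewest disagreements on $O((\epsilon\gamma)^{-2}\log 2L)$ fresh examples has error at most $2\epsilon$, with probability at least $0.99$. In particular, a constant number of repetitions raises the confidence of a learner to $0.9$.

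## 3 Noise-Tolerant Occam Algorithms and Their Necessity

**The definition** We use the length-based definition of [Sak90], with its probability of success made explicit.

> A *noise-tolerant Occam algorithm with exponent $\alpha$* receives $n,\epsilon,\eta_b$ and $m\ge100/(\epsilon\gamma)^2$ noisy examples, and
>
> 1. with probability at least $3/4$, outputs a hypothesis of size at most $p(n)m^\alpha$ with at most $(\eta_b+\epsilon\gamma/2)m$ disagreements, where $p$ is a fixed polynomial, and
> 2. runs in polynomial time.

A lower bound on $m$ is needed because a short sample can contain so many contradictory labels that no function meets condition 1. The theorems of [Sak90] assume a bound of the same form.

**From learning to Occam algorithms** Every polynomial learner satisfies the hypothesis of the next theorem for some $c$. Noise-tolerant Occam algorithms are therefore necessary for polynomial learnability with noise.

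**Theorem 1** *Let $c\ge2$ be rational. Suppose that $H$ has a polynomial learner that uses at most $p(n)(\epsilon\gamma)^{-c}$ examples and outputs hypotheses of size at most $p(n)(\epsilon\gamma)^{2-c}$. Then $H$ has a noise-tolerant Occam algorithm with exponent $1-1/c$.*

*Proof.* After enlarging $p$, we may assume that $p\ge1$ and that the learner has confidence $0.9$. Put $\theta=(p(n)/m)^{1/c}$. We first find a hypothesis $h$ with at most $(\eta_b+3\theta)m$ disagreements.

If $\theta>\gamma/2$, the better constant function will do, since $1/2=\eta_b+\gamma/2$. Otherwise run the learner on the sample with accuracy $\theta/\gamma$. Its output has size at most $\theta^2m$, and $\theta^2m\ge1$. If the learner succeeds, (1) bounds the disagreement probability by $\eta_b+\theta$. The probability that any hypothesis of this size has an empirical disagreement rate more than $2\theta$ above its expectation is at most $2^{\theta^2m+1}e^{-8\theta^2m}<0.01$.

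Now repeat the following $\lceil3\theta m\rceil$ times: if reversing $h$ at one instance lowers the number of disagreements, do so, and record the instance in a list of exceptions. At the end, either there are at most $\eta_bm$ disagreements, or $h$ has the fewest disagreements of any function. In the latter case it does at least as well as the target, which satisfies the required bound with probability at least $1-e^{-50}$. The final size is $O(n(\theta m+1))\le\mathrm{poly}(n)\,m^{1-1/c}$. □

**From Occam algorithms to learning** The sample size in [Sak90] has exponent $2/(1-\alpha)$. To determine $\alpha$ exactly we need the standard sharpening that takes the variance into account (compare [Lai88]).

**Theorem 2** *Fix a rational $\eta\in(0,1/2)$. If $H$ has a noise-tolerant Occam algorithm with exponent $\alpha$, then it has a polynomial learner at rate $\eta$ that uses $\mathrm{poly}(n)\,\epsilon^{-\max\{2,\,1/(1-\alpha)\}}$ examples.*

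*Proof.* Run the algorithm with $\eta_b=\eta$. With probability at least $0.99$, the target has at least $(\eta-\epsilon\gamma/4)m$ disagreements. A successful output then has at most $3\epsilon\gamma m/4$ more disagreements than the target.

Suppose that $h$ has error $\epsilon'>\epsilon$. The variable $\mathbf 1[h(x)\ne y]-\mathbf 1[C(x)\ne y]$ has mean $\gamma\epsilon'$ and second moment $\epsilon'$. By Bernstein's inequality, its sample mean is at most $3\gamma\epsilon'/4$ with probability at most $e^{-m\gamma^2\epsilon/40}$. There are fewer than $2^{p(n)m^\alpha+1}$ hypotheses of the permitted size. For a sample of the stated size, the union bound is below $0.01$. □

## 4 Classes with a Prescribed Exponent

**Theorem 3** *Assume that indistinguishability obfuscation for circuits and one-way permutations exist, both secure against polynomial-size circuits. There is a constant $c_0>2$ such that, for every rational $c\ge c_0$, some class $H_c$ has the following properties.*

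1. *$H_c$ has a polynomial learner that uses $\mathrm{poly}(n)(\epsilon\gamma)^{-c}$ examples and outputs hypotheses of size $\mathrm{poly}(n)(\epsilon\gamma)^{2-c}$.*
2. *For every rational $\eta\in(0,1/2)$ and every $c'<c$, no polynomial learner for $H_c$ at rate $\eta$ uses only $\mathrm{poly}(n)\,\epsilon^{-c'}$ examples.*
3. *For every $c'<c$, no polynomial learner for $H_c$ uses only $\mathrm{poly}(n,1/\epsilon)\,\gamma^{-c'}$ examples.*

The idea is as follows. Each instance has hidden signs, which all equal $+1$ on positive instances. Noisy labels are correlated with these signs, at a strength that can be as low as about $\epsilon\gamma$. An obfuscated program, the *gate*, reveals the concept to anyone who exhibits correlation at least $1/\Theta$. There are about $\Theta^c$ essentially different instances. When $\epsilon\gamma$ is somewhat below $1/\Theta$, a learner must wait for instances to repeat.

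There are two difficulties. First, obfuscation only makes programs for the same function indistinguishable, and inputs that open the gate do exist. We will regenerate the data so that the noisy labels are independent of a secret $w$, while every opening input can be list-decoded to $w$. Second, a gate can be much longer than an instance, so it must be distributed over the sample.

**Cryptographic tools** Let $\kappa$ be the security parameter. "Indistinguishable" means that circuits of size polynomial in $\kappa$ have negligible advantage.

An *indistinguishability obfuscator* maps a circuit of size $s$, in time $\mathrm{poly}(\kappa,s)$, to a circuit for the same function. The obfuscations of two equivalent circuits of the same polynomial size are indistinguishable. See [JLS21] for a construction. Our assumptions also give the following tools.

* An injective pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, and a perfectly binding, computationally hiding commitment [Gol01].
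* *Puncturable pseudorandom functions* $F_k$ (see [SW14]). A key punctured at $i$ evaluates $F_k$ everywhere except at $i$. Given this key, $F_k(i)$ is indistinguishable from uniform.
* *Succinct randomized encodings* [KLW15]. A Turing machine of description length $s$, which outputs one bit after exactly $T$ steps, can be encoded in time $\mathrm{poly}(\kappa,s,\log T)$. The bit is recovered from the encoding in time $\mathrm{poly}(\kappa,s,T)$, except with negligible probability. For polynomial $s$ and $T$, the encoding can be simulated indistinguishably from the bit, $s$ and $T$.
* *Non-interactive zero-knowledge proofs for NP* [BP15, FLS99]. Honest proofs are accepted except with negligible probability. All but a negligible fraction of reference strings are *sound*: no false statement of the given length has an accepted proof. The reference string and proofs of polynomially many true statements can be simulated indistinguishably without witnesses.

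We use the punctured programming method of [SW14]. Modifying a pseudorandom function invisibly to rule out a relation among many of its values is related to [LV22]. Replacing a test by a computation followed by a comparison with a secret is related to [WZ17]. Spreading coded information over many examples goes back to [DGR99].

**The concept class** The free parameters are a power of two $\kappa\ge8$, a power of four $q\ge\kappa^{20}$, an integer $R\ge2$, and a negative power of two $\beta$. Put
$$u=q/\kappa^4,\qquad \Theta=u^{R-1},\qquad N=\lceil\Theta^c\rceil,$$
$$J=\left\lceil\frac{2\log N}{\log\kappa}\right\rceil,\qquad K=q/\kappa,\qquad M=Jq+\kappa .$$
We require $N\le2^\kappa$ and $2^{-\kappa}\le\beta\le2^{-J}$. It follows that $R,J\le\kappa$. The elements of $[N]$ are called *indices*, and we identify them with distinct elements of $\mathbb F_{2^\kappa}$. The elements of $\mathbb F_q$ are called *buckets*. Below, the degrees of the bounds $\mathrm{poly}(q)$ and $\mathrm{poly}(q,\Lambda)$ never depend on these parameters.

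A random *setup* has four parts.

*Labels and signs.* Choose a key $k_0$. From $F_{k_0}(i)$ read $J$ signs $g_1(i),\dots,g_J(i)$ and $\log_2(2^{-J}/\beta)$ further bits. Set $b(i)=1$ if all the signs are $+1$ and all the further bits are zero, and set $b(i)=0$ otherwise. For a truly random function, the signs would be uniform and $b(i)$ would have mean $\beta$.

*Buckets.* Choose $\pi=(\pi_1,\dots,\pi_J):[N]\to\mathbb F_q^J$ from an $M$-wise independent family with descriptions of length $\mathrm{poly}(q)$. Say that $\pi$ *disperses* if, for all sets $B_1,\dots,B_J$ of at most $K$ buckets each, fewer than $M$ indices are mapped into $B_1\times\dots\times B_J$. This fails with probability at most $2^{Jq}N^M\kappa^{-JM}\le2^{-\kappa}$.

*Gates.* A *scale* is a power of two $\Lambda$ with $2\le\Lambda\le\Theta$. Put $\ell=q\Lambda^2$.

> A *certificate* of scale $\Lambda$ consists of a coordinate $t\le J$, a set $B$ of $K$ buckets, and, for each $a\in B$, a list of $\ell$ pairs $(i,e)$ with $\pi_t(i)=a$ and $e=\pm1$. Repetitions are allowed. The certificate *passes* if each of its lists satisfies
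> $$\sum_{(i,e)}e\,g_t(i)\ge\ell/\Lambda .$$

The circuit $\mathrm{Gate}_\Lambda$ takes a certificate of scale $\Lambda$ and an index $i$. It returns $b(i)$ if the certificate is well formed and passes, and $\bot$ otherwise. Pad it to a fixed size $\mathrm{poly}(q,\Lambda)$ that also bounds the circuits in the proof of Lemma 4. Obfuscate it, using coins generated pseudorandomly from a second key $k_1$ and $\Lambda$.

Fix an integer $c_1\ge2$ such that the result can be written in exactly $D_\Lambda=(q\Lambda)^{c_1}$ bits. Note that $D_\Lambda\ge M$. We take
$$c_0=2c_1+2 .$$
Regard the $D_\Lambda$ bits as the coefficients of a polynomial $A_\Lambda$ over $\mathbb F_{2^\kappa}$.

*Hints.* Each bit of $A_\Lambda(i)$ is computed in time $\mathrm{poly}(q,\Lambda)$ by a machine of description length $\mathrm{poly}(q)$ that contains $k_0,k_1,\pi$ and $i$. Pad its length and running time so that they do not depend on the keys. Let $\mathrm{Hint}(i)$ consist of succinct encodings of these machines, for all scales and all $\kappa$ bit positions. Their coins are generated pseudorandomly from a third key $k_2$, at a different input for each encoding. Thus $\mathrm{Hint}(i)$ is computable in time $\mathrm{poly}(q)$.

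The *header* of the setup consists of the parameters, $\pi$, a commitment to $(k_0,k_1,k_2)$, and a reference string. An instance is *valid* if it has the form
$$(\text{header},\ i,\ \sigma,\ \text{proof}),$$
where $i\in[N]$ and the proof is accepted for the statement that $\sigma=\mathrm{Hint}(i)$ under the committed keys. Validity can be tested from the header alone. The concept of the setup has value $b(i)$ on valid instances with index $i$, and value 0 on all other instances. Instances and concept descriptions are padded to length $n=q^{c_2}$ for a constant $c_2$. The concept can be evaluated in time $\mathrm{poly}(n)$.

A setup is *good* if $\pi$ disperses, the reference string is sound, and all hints decode correctly. The class $H_c$ consists of the concepts of all good setups. In a good setup every valid instance carries the correct hint. When $N$ is polynomial in $\kappa$, a random setup is good except with negligible probability. This includes the condition on hints: a decoding failure can be detected in polynomial time, so it remains negligible when the coins are pseudorandom.

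**Learning the class**

*Proof of Theorem 3, part 1.* We produce polynomially many candidates of the stated size, one of which has error at most $\epsilon$ with probability at least $0.9$. The selection rule then completes the proof, after halving $\epsilon$.

The constant 0 is one candidate. We may therefore assume that the positive instances have mass greater than $\epsilon$, so that the target's header appears in the sample with probability at least $0.99$. Put
$$\tau=\frac{\epsilon}{2Jq},\qquad \rho=\gamma\tau,\qquad \Lambda=\min\{\Theta,\,2^{\lceil\log_2(6/\rho)\rceil}\},\qquad D=D_\Lambda,\qquad \tau'=\frac{\epsilon}{2D}\le\tau .$$
Let $m$ be at least a sufficiently large constant, depending on $c$, times $q(\gamma\tau')^{-2}+\rho^{-c}$. Since $D\le\mathrm{poly}(q)(\epsilon\gamma)^{-c_1}$ and $c\ge2c_1+2$, a sample of size $\mathrm{poly}(n)(\epsilon\gamma)^{-c}$ is enough.

Run the following procedure for every header in the sample and every guess $\hat\eta\in[0,1/2]$ on a grid of spacing $\gamma\tau'/100$. Abandon any run that exceeds the time or size bounds that hold for a good header.

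> 1. For each index $i$, let $z_i$ be $1/m$ times the sum of $y-\hat\eta$ over the valid examples with index $i$. (Only nonzero values are stored.)
> 2. Output the candidate that accepts the valid instances with $z_i\ge\gamma\tau'/2$.
> 3. If the valid examples have at least $D$ distinct indices, decode their hints at scale $\Lambda$ and interpolate $A_\Lambda$. This recovers the obfuscated gate.
> 4. Look for a coordinate $t$ and $K$ buckets $a$ with $\sum_{\pi_t(i)=a}z_i\ge\rho/2$. In each of these buckets draw $\ell$ indices independently, with probabilities proportional to $|z_i|$, and pair each with $e=\mathrm{sign}(z_i)$. Output the candidate that accepts a valid instance when the gate returns 1 on this certificate and the instance's index.

Since $\sum_i|z_i|\le1$, the first candidate lists at most $2/(\gamma\tau')$ indices. The second consists of a header, a gate and an input to that gate. Both have size at most $\mathrm{poly}(n)(\epsilon\gamma)^{-2c_1}\le\mathrm{poly}(n)(\epsilon\gamma)^{2-c}$.

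Consider the target's header and a guess with $|\hat\eta-\eta|\le\gamma\tau'/100$. Let $P(i)$ be the mass of the valid instances with index $i$. Put $P^+(i)=b(i)P(i)$ and $\gamma^*=1-2\eta\ge\gamma$. Then
$$\mathbb E z_i=\gamma^*P^+(i)+(\eta-\hat\eta)P(i).$$
By Hoeffding's inequality, with probability at least $0.99$,
$$\Big|\sum_i\omega_iz_i-\gamma^*\sum_i\omega_iP^+(i)\Big|\le\gamma\tau'/50 \tag{2}$$
holds for all of the following $N+2Jq$ weight vectors $\omega$: the indicators of single indices, the indicators of the sets $\pi_t^{-1}(a)$, and the latter multiplied by $g_t$.

Next put $W=\sum_i|z_i-\mathbb Ez_i|$. We have $\mathbb EW\le\sum_i\sqrt{P(i)/m}\le\sqrt{N/m}$. So with probability at least $0.99$,
$$W\le100\sqrt{N/m}. \tag{3}$$
Assume (2) and (3).

*Case 1: some set of at most $D$ indices carries all but at most $\epsilon/2$ of the positive mass.* By (2), step 2 retains every index with $P^+(i)\ge\tau'$ and no index with $b(i)=0$. The error of its candidate is at most $\epsilon/2+D\tau'=\epsilon$.

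*Case 2: there is no such set.* Until $D$ positive indices have been seen, each example supplies a new one with probability greater than $\epsilon/2$. Step 3 therefore succeeds with probability at least $0.99$.

Some coordinate has $K$ buckets of positive mass at least $\tau$ each. Otherwise, since $\pi$ disperses, all but $Jq\tau=\epsilon/2$ of the positive mass would lie on fewer than $M\le D$ indices. By (2), the search in step 4 succeeds.

For a bucket $a$ chosen in that step, put
$$S=\sum_{\pi_t(i)=a}z_ig_t(i),\qquad Z=\sum_{\pi_t(i)=a}|z_i|.$$
Since $g_t(i)=1$ whenever $b(i)=1$, (2) gives $S\ge\rho/2-\rho/25\ge\rho/3$. We also have $Z\le1$ and
$$Z\le\gamma^*\sum_{\pi_t(i)=a}P^+(i)+\rho/100+W\le2S+W .$$
Hence $Z/S\le\min\{3/\rho,\ 2+3W/\rho\}$.

We claim that $Z/S\le\Lambda/2$. This is immediate if $\Lambda\ge6/\rho$. Otherwise $\Lambda=\Theta<6/\rho$, and then
$$\frac{N}{(\rho\Theta)^2}\le\frac{2\Theta^{c-2}}{\rho^2}\le2\cdot6^{c-2}\rho^{-c}.$$
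By (3) and the choice of $m$, we get $W\le\rho\Theta/12$. Thus $Z/S\le2+\Theta/4\le\Theta/2$, as claimed.

Each sampled term $e\,g_t(i)$ has mean $S/Z\ge2/\Lambda$. A list therefore fails with probability at most $\exp(-\ell/(2\Lambda^2))=\exp(-q/2)$. With probability at least $0.99$ the certificate passes, and the second candidate equals the target on every instance. □

**Decoding a certificate** The next lemma is the list recovery argument of Parvaresh and Vardy [PV05], in the form used in [GUV09]. We include its proof.

**Lemma 1** *Let $\mathbb F$ be a finite field of characteristic 2, let $E\in\mathbb F[X]$ be irreducible of degree $\kappa$, and let $u\ge2$ and $r\ge1$. For $f$ of degree less than $\kappa$, put $f_j=f^{u^j}\bmod E$. Given $T\subseteq\mathbb F^{r+1}$ with $|T|<u^{r+1}$, one can list in deterministic time $\mathrm{poly}(\kappa,|\mathbb F|,u^r)$ all $f$ such that*
$$(a,f_0(a),\dots,f_{r-1}(a))\in T$$
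*for at least $\kappa ur$ values of $a$.*

*Proof.* By linear algebra, find a nonzero polynomial $Q(X,X_0,\dots,X_{r-1})$ that has degree less than $u$ in each variable and vanishes on $T$. Divide out the largest power of $E(X)$. The quotient still vanishes on $T$, since $E$ has no root in $\mathbb F$.

For $f$ as in the statement, $Q(X,f_0(X),\dots,f_{r-1}(X))$ has degree less than $\kappa ur$, so it is zero. Thus $f$ is a root of $Q(X,Z,Z^u,\dots,Z^{u^{r-1}})$, viewed as a polynomial in $Z$ over the field $\mathbb F[X]/(E)$. This polynomial has degree less than $u^r$. It is nonzero because distinct monomials in $X_0,\dots,X_{r-1}$ give distinct powers of $Z$. In characteristic 2 its roots can be found in deterministic polynomial time [Ber70]. □

For $w\in\{0,1\}^\kappa$, let $f$ be the polynomial with coefficient vector $w$. We define two codewords indexed by buckets. Working over $\mathbb F_q$, with a fixed $E$ and $u=q/\kappa^4$, put
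$$U_w(a)=(f_0(a),\dots,f_{R-1}(a))\in\mathbb F_q^R .$$
Identify a bucket $a$ also with a pair $(a',a'')$ of elements of $\mathbb F_{\sqrt q}$, and put
$$V_w(a)=(-1)^{\langle a'',\,f(a')\rangle},$$
where the inner product is that of bit vectors. The second code is the usual concatenation of a Reed–Solomon code with a Hadamard code (see [STV01]).

**Lemma 2** *Let $s_t(i)\in\{\pm1\}$ and $v_t(i)\in\mathbb F_q^R$ be arbitrary. Suppose that the signs satisfy*
$$g_t(i)=s_t(i)\,V_w(\pi_t(i))\quad\text{whenever}\quad v_t(i)\ne U_w(\pi_t(i)). \tag{4}$$
*Given a certificate of scale $\Lambda$ and the values $s_t(i),v_t(i)$ at its indices, one can compute in deterministic time $\mathrm{poly}(q,\Lambda)$ a list that contains $w$ if the certificate passes.*

*Proof.* For $a\in B$, let $\phi(a)\in\{-1,0,1\}$ be the sign of $\sum e\,s_t(i)$, taken over the list of $a$. Put $\phi(a)=0$ for $a\notin B$. Let $T_a$ be the set of values that occur as $v_t(i)$ for at least $\ell/(2\Lambda)$ pairs in the list of $a$. Then $|T_a|\le2\Lambda$.

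By (4), the list of $a$ satisfies
$$\sum e\,g_t(i)\le V_w(a)\sum e\,s_t(i)+2\,\#\{\text{pairs with }v_t(i)=U_w(a)\}.$$
So if the certificate passes, every $a\in B$ has $\phi(a)=V_w(a)$ or $U_w(a)\in T_a$. We run one decoder for each of the following two cases and output both lists.

*Case 1: $U_w(a)\in T_a$ for at least $K/4$ buckets.* Let $r$ be least with $u^{r+1}>2q\Lambda$. Since $u\le q$, $u^2>2q$ and $\Lambda\le u^{R-1}$, we have $1\le r\le R$. Also $u^r\le2q\Lambda$. Form $T$ from the pairs $(a,v)$ with $v\in T_a$, truncating each $v$ to its first $r$ coordinates. Then $|T|<u^{r+1}$, and $\kappa ur\le q/\kappa^2\le K/4$. Lemma 1 finds $w$.

*Case 2: $\phi(a)=V_w(a)$ for at least $3K/4$ buckets.* The average of $\phi(a)V_w(a)$ over all $q$ buckets is then at least $1/(2\kappa)$. Put
$$\hat\phi(a',v)=\mathbb E_{a''}\,\phi(a',a'')(-1)^{\langle a'',v\rangle},\qquad T=\{(a',v):\hat\phi(a',v)\ge1/(4\kappa)\}.$$
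Parseval's identity gives $|T|\le16\kappa^2\sqrt q$. By averaging, $(a',f(a'))\in T$ for at least $\sqrt q/(4\kappa)$ values of $a'$. Apply Lemma 1 over $\mathbb F_{\sqrt q}$, with $r=1$ and with $\lceil5\kappa q^{1/4}\rceil$ in place of $u$. Its agreement condition holds because $q^{1/4}\ge\kappa^5\ge24\kappa^3$. □

**Generating the noisy labels first** Let $\mathcal D$ be the following law of a triple $(b,g,Y)$. The label $b$ and the signs $g=(g_1,\dots,g_J)$ are generated as in the setup, but from truly random bits. The vector $Y$ consists of $J$ independent copies of $b$, each reversed with probability $\eta$. We assume that $\eta\in(0,1/2)$ is a ratio of integers of at most $\kappa$ bits and that
$$2^J\beta\left(\Big(\frac{1-\eta}{\eta}\Big)^J-1\right)\le q^{-R}. \tag{5}$$

**Lemma 3** *There is a sampler with running time $\mathrm{poly}(q)$ that takes $w$, $\pi(i)$ and random coins, and outputs $(b,g,Y)$ together with values $s_t,v_t$ for $t\le J$. It has these properties.*

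1. *For every $w$ and $\pi(i)$, the law of $(b,g,Y)$ is negligibly close to $\mathcal D$.*
2. *$Y$ and all the $s_t,v_t$ are functions of the coins alone.*
3. *Relation (4) holds for every choice of the coins.*

*Proof.* Define $\Delta=\Delta(Y)$ by $1+\Delta=\Pr[Y\mid b=1]/\Pr[Y\mid b=0]$. By (5), $2^J\beta|\Delta|\le q^{-R}$. Bayes' rule gives, under $\mathcal D$,
$$\Pr[g\mid Y]=\frac{2^{-J}+\Delta\beta\,\mathbf 1[g=(1,\dots,1)]}{1+\Delta\beta}.$$
Let $\mu_t=\mathbb E[g_t\mid Y,g_1,\dots,g_{t-1}]$. It is zero if some earlier sign is $-1$, and otherwise it equals $\Delta\beta/(2^{1-t}+\Delta\beta)$. In both cases $|\mu_t|\le q^{-R}$.

The sampler first draws $Y$ from its marginal law, and draws all $s_t\in\{\pm1\}$ and $v_t\in\mathbb F_q^R$ uniformly and independently. Then, for $t=1,\dots,J$, it proceeds as follows.

* If $v_t\ne U_w(\pi_t(i))$, it sets $g_t=s_tV_w(\pi_t(i))$.
* Otherwise it draws $g_t$ as a sign with mean $q^R\mu_t\in[-1,1]$.

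The first alternative gives a uniform sign, and the second occurs with probability $q^{-R}$. So $g_t$ has conditional mean $\mu_t$, as required.

Finally, the sampler sets $b=0$ if some sign is $-1$. Otherwise it sets $b=1$ with the correct conditional probability $(1+\Delta)\beta/(2^{-J}+\Delta\beta)$. Implementing each biased coin to within $2^{-\kappa}$ causes negligible error. □

**Hiding the concept**

**Lemma 4** *Let the parameters and $\eta$ vary with $\kappa$ so that $N$ is polynomial in $\kappa$ and (5) holds. Draw a random setup. For each $i\in[N]$, let $x_i$ be the instance with index $i$, the correct hint and an honest proof. Let $Y_i$ consist of $J$ independent noisy copies of $b(i)$.*

*Then $(x_i,Y_i)_{i\le N}$ is indistinguishable from an ideal sequence in which the $Y_i$ are independent of each other and of all the instances, and each $Y_i$ has the law of $Y$ under $\mathcal D$.*

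*Proof.* We change the experiment in three stages. The total number of changes is polynomial in $\kappa$.

*Stage 1: simulating the hints.* Make the following changes in order.

1. Simulate the reference string and the proofs.
2. Replace the commitment by a commitment to zeros. Its opening is no longer used.
3. Replace the coins generated from $k_2$ by random coins. That key now has no other use.
4. Simulate all the succinct encodings from their output bits.
5. Replace the coins generated from $k_1$ by random coins. That key now has no other use.

The instances are now computed in polynomial time from $\pi$ and from independent obfuscations of the gates. It remains to treat these obfuscations jointly with the $Y_i$.

*Stage 2: regenerating the data.* Choose a uniform $w\in\{0,1\}^\kappa$ and a new key $k^*$. For $0\le j\le N$, define experiment $j$ as follows. For $i\le j$, the triple $(b(i),g(i),Y_i)$ is the output of the sampler of Lemma 3 on $w$, $\pi(i)$ and coins $F_{k^*}(i)$. For $i>j$, it is generated as before. The gates contain $k_0,k^*,w,j$ and compute labels and signs by the same rule. In experiment 0 the gates compute the same functions as the original ones, so this experiment is indistinguishable from the end of Stage 1.

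To compare experiments $j-1$ and $j$, puncture both keys at $j$ in each experiment, and wire the values $b(j),g(j)$ into all gates. This changes no function, so it is undetectable. The two experiments now apply the same procedure to $w$, $\pi$, the punctured keys and the triple $(b(j),g(j),Y_j)$. In the first, this triple comes from $F_{k_0}(j)$ and fresh noise. In the second, it comes from $F_{k^*}(j)$. By the security of punctured keys and Lemma 3, in both experiments it can be replaced by an independent draw from $\mathcal D$. Hence they are indistinguishable.

*Stage 3: closing the gates.* In experiment $N$, the values $Y_i$, $s_t(i)$ and $v_t(i)$ are computed from $k^*$ without $w$, and (4) holds at every index. Replace each gate by the following circuit, which contains $k^*$, $\pi$ and $\xi=G(w)$ but does not contain $w$.

> If the input is malformed, return $\bot$. Apply Lemma 2 to the certificate. If the resulting list has a member $w'$ with $G(w')=\xi$, run the gate of experiment $N$ with $w'$ in place of $w$. Otherwise return $\bot$.

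This circuit has size $\mathrm{poly}(q,\Lambda)$. Since $G$ is injective, any such $w'$ equals $w$. If there is no such $w'$, then by Lemma 2 the certificate does not pass. The new circuit is therefore equivalent to the old one, and the replacement is undetectable.

The whole experiment now depends on $w$ only through $\xi$. Replace $\xi$ by a uniform string. Except with probability $2^{-\kappa}$, this string is outside the range of $G$, and all gates always return $\bot$. We may then replace them by obfuscations of padded constant circuits. Now $k^*$ is used only to generate the $Y_i$. Replacing $F_{k^*}$ by a random function gives the ideal sequence, up to negligible sampling error. □

**The lower bounds**

*Proof of Theorem 3, parts 2 and 3.* Suppose that a learner violates one of these parts. We may assume that $2\le c'<c$. Let $\kappa$ tend to infinity through powers of two, and put $q=\kappa^d$. The even integer $d\ge20$ and the integer $R$ are constants chosen below. Then $N$ is polynomial in $\kappa$ and $J$ is bounded.

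For part 2, use the given rate $\eta$ and put $\beta=1/(\kappa q^R)$. For part 3, put $\beta=2^{-J}$ and choose $\eta$ so that $1-2\eta=1/(\kappa q^R)$. In both cases set $\eta_b=\eta$ and $\epsilon=\beta/4$. The left side of (5) is $O(1/(\kappa q^R))$. So (5) and the restrictions on the parameters hold for large $\kappa$. Moreover, $\beta\gamma=\Omega(1/(\kappa q^R))$.

There is a constant $A$, independent of $d$ and $R$, such that the learner uses
$$m=O\big(q^A(\kappa q^R)^{c'}\big)=O\big(\kappa^{Ad+c'(dR+1)}\big)$$
examples. On the other hand, $N\ge\kappa^{c(d-4)(R-1)}$. Choose $d$ so that $c(d-4)>c'd$, and then choose $R$ sufficiently large. For large $\kappa$ we obtain
$$m\le N/\kappa,\qquad N(\beta\gamma)^2\ge\kappa. \tag{6}$$

Consider the following polynomial-time test of a sequence $(x_i,Y_i)_{i\le N}$.

> 1. Draw $m$ indices uniformly and independently. Reject if some index occurs at least $J$ times.
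> 2. Run the learner, within its time bound, on the corresponding instances. Label the $j$th occurrence of $x_i$ by the $j$th entry of $Y_i$. Let $h$ be the output.
> 3. Accept if $h(x_i)$ differs from the last entry of $Y_i$ for at most $(\eta+\beta\gamma/2)N$ indices $i$.

Step 1 rejects with probability at most $N(m/N)^J\le N\kappa^{-J}\le1/N$. The learner never sees the last entries.

In the real experiment, except with negligible probability, the setup is good and all the $x_i$ are valid. Apart from rejection in step 1, the learner receives independent noisy examples of a concept in $H_c$, under the uniform distribution on $\{x_1,\dots,x_N\}$. With probability at least $2/3-o(1)$, its error is at most $\beta/4$. By (1), the expected fraction of disagreements in step 3 is then at most $\eta+\beta\gamma/4$. Hoeffding's inequality and (6) show that the test accepts with probability at least $2/3-o(1)$.

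In the ideal experiment, condition on the instances, the sampled indices and the learner's view. The last entries of the $Y_i$ remain independent. Each disagrees with $h(x_i)$ with probability at least $\eta$. For an index that was not sampled, this probability is at least $\eta+\beta\gamma$, because the underlying label still has mean $\beta\le1/2$. The expected fraction of disagreements is thus at least $\eta+(1-1/\kappa)\beta\gamma$. By Hoeffding's inequality and (6), the test accepts with probability $o(1)$. This contradicts Lemma 4. □

**Application: the exact Occam exponent**

**Corollary 4** *Under the assumptions of Theorem 3, for every rational $\alpha\in[1-1/c_0,\,1)$ there is a class that has a noise-tolerant Occam algorithm with exponent $\alpha$ and none with a smaller exponent.*

*Proof.* Take $H_c$ with $c=1/(1-\alpha)$. Theorem 1 and part 1 of Theorem 3 give the algorithm. An algorithm with exponent $\alpha'<\alpha$ would give, by Theorem 2, a learner at rate $1/4$ with exponent $\max\{2,1/(1-\alpha')\}<c$. This contradicts part 2 of Theorem 3. □

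## 5 Concluding Remarks

Noise-tolerant Occam algorithms characterize polynomial learnability with classification noise. Under our assumptions, however, the uniform bounds of the noise-free theory do not survive. The class $H_c$ is learnable from a sample nearly linear in $1/\epsilon$ if either the noise or the time bound is removed. With both present, its exponent is exactly $c$. Hence no general method, whether black-box or not, converts all noise-tolerant learners into learners with a fixed polynomial dependence on $1/\epsilon$ or on $1/(1-2\eta_b)$.

Two questions remain. The constant $c_0$ comes from the length of an obfuscated gate, and we have not tried to reduce it. Does every rational between 1 and $c_0$ also occur as the exact exponent of $1/\epsilon$? The classes $H_c$ are also artificial. Is there a natural algebraic or geometric class that is polynomially learnable with noise but requires an exponent greater than 2?
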